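# The KL-UCB-SC Index for Budgeted Multi-Armed Bandits Is Not a Superposition of Smooth Functions of Two Variables

Claude

*Autonomous unpublished manuscript*

**SUMMARY** KL-UCB-SC is asymptotically optimal for budgeted bandits with independent Bernoulli rewards and costs. Its index is defined by an optimization problem and depends on three quantities: the mean reward, the mean cost and the exploration level. We prove that on no open set is this index a finite superposition of $C^\infty$ functions of two variables, even if roots of polynomials are also allowed. In particular, no fixed number of calls to the classical KL-UCB bound computes it. This limits the regret of simpler policies. Suppose that the index of a strongly consistent policy is asymptotically such a superposition of the three quantities, and equals the reward per cost at level zero. Then the coefficient of its logarithmic regret is strictly suboptimal on almost every instance. The restriction to three quantities is necessary: using $\tan t$ as a fourth input in round $t$, we construct a closed-form index that is asymptotically optimal.

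***key words:*** *budgeted multi-armed bandits, asymptotically optimal policy, superposition of functions, Hilbert's thirteenth problem*

## 1. Introduction

In the *budgeted multi-armed bandit problem* [2], each action returns a random reward and consumes a random part of a budget $B$. The player looks for the action with the largest expected reward per expected cost. For Bernoulli rewards and costs, Watanabe, Komiyama, Nakamura and Kudo [1] determined the best coefficient of $\ln B$ in the regret and attained it with the policy KL-UCB-SC. This policy ranks actions by an index $\phi(x,y,\delta)$. Here $x$ and $y$ are the empirical mean reward and cost of an action, and $\delta$ is the logarithm of the round number divided by the number of samples.

The index is the value of an optimization over a joint confidence region. Watanabe et al. argued that dividing a reward bound by a cost bound is looser. They also found their implementation over a thousand times slower than its competitors, and asked for an efficient way to compute the index.

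One may hope to reduce $\phi$ to the classical bandit problem, whose confidence bounds have only two arguments, a mean and a level. A quotient of two bounds is the simplest of many possible reductions. One could split the level between reward and cost according to the data, feed one bound into another, or append correction steps. For Poisson rewards and costs, one classical bound is indeed enough (Remark 2). We show that in the Bernoulli case every finite reduction fails, whatever smooth functions of two variables it uses.

### 1.1 Contributions

The regret results concern independent Bernoulli rewards and costs and any number $K\ge2$ of actions.

- We prove that no finite superposition of $C^\infty$ functions of two variables and polynomial roots has the same Taylor series as $\phi$ at any interior point (Theorem 1). The functions need not have closed forms or satisfy differential equations.
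- We consider strongly consistent policies whose index converges to such a superposition of $(x,y,\delta)$, and to $x/y$ at $\delta=0$. On almost every instance, they choose every suboptimal action too often by a factor greater than one (Theorems 2 and 3).
- We propose KL-Probe, whose index also uses $\tan t$. Apart from this value, it needs one square root and a fixed number of logarithms, arithmetic operations and comparisons. It is asymptotically optimal (Theorem 4).

## 2. Related Work

The logarithmic lower bound for classical bandits is due to Lai and Robbins [3], and KL-UCB [4] attains it. Liu et al. [5] note that the KL-UCB index has no closed form and design cheaper approximations. For budgeted bandits, explicit indices include UCB-BV1 [2], UCB-SC [6] and $\omega$-UCB [7]. These works give regret upper bounds for particular formulas. They do not exclude an optimal formula.

Combes et al. [8] reduce an index constrained by a sum of divergences to a line search, and Lemma 1(b) is the analogous calculation for $\phi$. IMED [9] avoids inverting the divergence by evaluating it at the best empirical mean. KL-Probe also evaluates the divergence without inverting it, but uses no statistics of other actions. Like Thompson sampling [10], it is optimistic only in some rounds. Gore and Kalyanakrishnan [11] prove a different limitation of indices, which concerns the information they use and when they are recomputed.

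Superpositions are the subject of Hilbert's thirteenth problem; see the survey [12]. Hilbert observed, by counting Taylor coefficients, that some analytic functions of three variables are not analytic superpositions of functions of two. Ostrowski [13] obtained an explicit result of this kind, with two variables against one, from a series that satisfies no algebraic differential equation. That route is unavailable here, because all derivatives of $\phi$ lie in a field of finite transcendence degree. Our result does not address Hilbert's question about algebraic functions.

Our proof borrows two ideas. The treatment of logarithmic derivatives follows Ax [14] and Rosenlicht [15]. Induction along a tower of differential fields is the method of irreducibility proofs such as Nishioka's [16]. What we add is a rigidity lemma that lets this induction pass through an arbitrary smooth function of two variables.

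## 3. Problem Settings

Action $i\in[K]$ has Bernoulli rewards and costs with means $\mu_i,\tau_i\in(0,1)$. All rewards and costs are independent. An *instance* is a vector $\nu=(\mu_i,\tau_i)_{i\in[K]}$ in which a unique action $i^*$ maximizes $\rho_i=\mu_i/\tau_i$. Write $\mu^*,\tau^*,\rho^*$ for the parameters of $i^*$, and put $\Delta_i=\rho^*-\rho_i$.

Let $N_i(t)$ be the number of choices of $i$ before round $t$. Let $\hat\mu_{i,n},\hat\tau_{i,n}$ be the means of its first $n$ samples. The game ends in the first round $T(B)$ in which the total cost exceeds $B$. Policies do not use $B$, so we may regard them as running forever. The regret is

$$R(B)=\sum_{i\ne i^*}\tau_i\Delta_i\,\mathbb E[N_i(T(B))].$$

It differs from the pseudo regret by at most $2\rho^*$ [1, Theorem 1]. Since costs are at most one,

$$R(B)\ge\sum_{i\ne i^*}\tau_i\Delta_i\,\mathbb E[N_i(\lfloor B\rfloor+1)].\tag{1}$$

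Let $d$ be the Bernoulli KL divergence. For $x,y\in[0,1]$ and $r>0$, define

$$D(x,y,r)=\min_{0\le\tau\le\min\{1,1/r\}}\{d(x,r\tau)+d(y,\tau)\}.\tag{2}$$

Put $D_i=D(\mu_i,\tau_i,\rho^*)$ and $\Gamma(\nu)=\sum_{i\ne i^*}\tau_i\Delta_i/D_i$. A policy is *strongly consistent* if $\mathbb E[N_i(T)]=o(T^a)$ for every instance, every $i\ne i^*$ and every $a>0$.

**Fact 1** ([1, Appendix D, Eq. (A·13)]). *Under a strongly consistent policy, for every $i\ne i^*$ and $\eta>0$,*

$$\Pr\{N_i(T)\le(1-\eta)\ln T/D_i\}\to0\qquad(T\to\infty).$$

Thus strong consistency implies $\liminf_B R(B)/\ln B\ge\Gamma(\nu)$. A policy is *asymptotically optimal* if $R(B)/\ln B\to\Gamma(\nu)$ on every instance. By (1), such a policy is strongly consistent.

## 4. Index Policies

An *index policy* first chooses each action once. In each later round $t$, it chooses an action that maximizes

$$V_i(t)=V\big(\hat\mu_{i,N_i(t)},\hat\tau_{i,N_i(t)},N_i(t),t\big)$$

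for a fixed function $V$, with ties broken arbitrarily. We set $V_i(t)=\infty$ while $N_i(t)=0$. KL-UCB-SC uses $V(x,y,n,t)=\phi(x,y,\ln t/n)$, where

$$\phi(x,y,\delta)=\max\{\mu/\tau: d(x,\mu)+d(y,\tau)\le\delta\}.$$

Let $Z=(0,1)^2\times(0,\infty)$. For $0\le\lambda<y$, put

$$u_0=1-\lambda^2,\qquad u_1=1+\lambda/x,\qquad u_2=1-\lambda/y,\qquad L_k=\ln u_k.\tag{3}$$

**Lemma 1.** *(a) The minimum in (2) is attained at*

$$\tau=\frac{b-\sqrt{b^2-8r(x+y)}}{4r},\qquad b=1+r+x+ry.$$

*(b) For $(x,y,\delta)\in Z$, the equation*

$$L_0-xL_1-yL_2=\delta\tag{4}$$

*has a unique solution $\lambda\in(0,y)$. It is analytic on $Z$, with $\partial_\delta\lambda>0$, and*

$$\phi=\frac{(x+\lambda)(1-\lambda)}{(1+\lambda)(y-\lambda)}.\tag{5}$$

*On $(x/y,\infty)$, the function $r\mapsto D(x,y,r)$ has positive derivative and is the inverse of $\delta\mapsto\phi(x,y,\delta)$.*

*(c) At this solution,*

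$$L_1=\frac{\partial_x\lambda}{\partial_\delta\lambda}+\frac{\lambda}{x+\lambda},\qquad L_2=\frac{\partial_y\lambda}{\partial_\delta\lambda}-\frac{\lambda}{y-\lambda}.$$

*Proof.* See Appendix B. □

We next define the indices that we will rule out.

**Definition 1** (Superposition). A function $f$ is a *superposition near* $z_0\in Z$ if there are $C^\infty$ functions $p_1=x$, $p_2=y$, $p_3=\delta$, $p_4,\dots,p_s=f$ on a neighborhood of $z_0$ such that each $p_j$ with $j>3$ is of one of two types:

- (S) $p_j=g(p_a,p_b)$ with $a,b<j$, where $g$ is any $C^\infty$ function near $(p_a(z_0),p_b(z_0))$;
- (A) $p_j$ is a root of a polynomial whose coefficients are earlier terms and do not all vanish at $z_0$.

Type (S) includes constants, arithmetic, smooth functions of one variable, and the classical upper and lower KL confidence bounds at interior arguments. Calls can be nested in any way.

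**Definition 2** (Profile). An index $V$ has *profile value* $f(z)$ at $z\in(0,1)^2\times[0,\infty)$ if $V(x,y,n,t)\to f(z)$ as $t\to\infty$ and $(x,y,\ln t/n)\to z$. The index is *calibrated* if its profile value at every $(x,y,0)$ is $x/y$. It is *decomposable* if it is calibrated and, on an open subset of $Z$ of full measure, its profile exists and is locally either a superposition or identically $\infty$.

Profiles ignore lower-order tuning. For example, replacing $\ln t$ by $\ln(t/n)$ or by $\ln t+3\ln\ln t$ in KL-UCB-SC leaves the profile $\phi$ unchanged.

Finally, the policy **KL-Probe** puts $r_t=|\tan t|$ and uses the index

$$V(x,y,n,t)=\max\Big\{\frac xy,\ r_t\cdot\mathbb I\{nD(x,y,r_t)\le\ln t\}\Big\},\tag{6}$$

where $x/0=\infty$ for all $x\ge 0$. In each round it tests a single candidate ratio. By Lemma 1(a), the test is in closed form.

## 5. Analytical Results

Section 5.1 proves that $\phi$ is not a superposition. Section 5.2 shows that a profile different from $\phi$ causes excess exploration. Section 5.3 derives the regret bounds, and Sect. 5.4 discusses their scope.

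### 5.1 The Index Is Not a Superposition

In three-dimensional space, $g(p_a,p_b)$ is constant along the curves on which $p_a$ and $p_b$ are fixed. So are all the partial derivatives of $g$ evaluated at $(p_a,p_b)$. A step of type (S) therefore adjoins only constants of one nonzero derivation. The next lemma says that such constants cannot produce $\lambda$.

**Lemma 2.** *Let $F\subset E$ be algebraically closed fields of characteristic zero. Let $\partial$ be a derivation of $E$ with $\partial F\subset F$ and kernel $\mathcal C$. Assume that $E$ is algebraic over $F(\mathcal C)$.*

*Let $x,y\in F\setminus\{0\}$ and $\lambda\in E\setminus F$, and define $u_0,u_1,u_2$ by (3). If there are $L_0,L_1,L_2\in E$ with $\partial L_k=\partial u_k/u_k$ for each $k$, then*

$$\partial x=\partial y=\partial\lambda=0.$$

*Proof.* See Appendix C. □

**Theorem 1.** *If $f$ is a superposition near $z_0\in Z$, then $f$ and $\phi$ have different Taylor series at $z_0$.*

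*Proof.* Replace every smooth function by its Taylor series at $z_0$. This preserves sums, products and partial derivatives. We work in an algebraic closure of the fraction field of the real formal power series at $z_0$. The derivations $\partial_x,\partial_y,\partial_\delta$ extend uniquely to this field. Call a subfield *stable* if all three preserve it.

Let $F_3$ be the algebraic closure of $\mathbb R(x,y,\delta)$. For a step of type (A), put $F_j=F_{j-1}$. For a step of type (S), let $F_j$ be the algebraic closure of the field generated over $F_{j-1}$ by

$$q_{m,l}=(\partial_1^m\partial_2^lg)(p_a,p_b),\qquad m,l\ge0.$$

By induction and the chain rule, $F_j$ is stable and contains $p_1,\dots,p_j$. Lemma 1(c) and (4) give

$$\lambda\in F_j\ \Longrightarrow\ L_0,L_1,L_2\in F_j.\tag{7}$$

We show that no $F_j$ contains $\lambda$. Suppose first that $\lambda\in F_3$. Then $u_1,L_1\in F_3$ and $\partial_\delta u_1/u_1=\partial_\delta L_1$. Fact 3 of Appendix A, over the field $\mathbb R(x,y)$, gives $\partial_\delta u_1=0$. This contradicts $\partial_\delta\lambda\ne0$.

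Suppose next that $\lambda\in F_j\setminus F_{j-1}$. Then step $j$ is of type (S). Two homogeneous linear equations in three unknowns have a nonzero solution. Hence there are $\alpha,\beta,\gamma\in F_{j-1}$, not all zero, such that

$$\partial=\alpha\partial_x+\beta\partial_y+\gamma\partial_\delta\qquad\text{satisfies}\qquad\partial p_a=\partial p_b=0.$$

This derivation preserves $F_{j-1}$ and $F_j$, and

$$\partial q_{m,l}=q_{m+1,l}\,\partial p_a+q_{m,l+1}\,\partial p_b=0.$$

By (7), Lemma 2 applies with $F=F_{j-1}$ and $E=F_j$. It gives $\partial x=\partial y=\partial\lambda=0$. Then $\partial L_k=0$ for each $k$, and (4) gives $\partial\delta=0$. Thus $\alpha=\beta=\gamma=0$, a contradiction.

Finally, (5) can be written as

$$(1-\phi)\lambda^2-\big((1-y)\phi+1-x\big)\lambda+y\phi-x=0.$$

The coefficient of $\lambda$ is nonzero at $z_0$. So $\phi\in F_s$ would imply $\lambda\in F_s$. Hence $\phi\notin F_s$, whereas $f\in F_s$. □

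### 5.2 Lower Bound on the Number of Choices of Suboptimal Actions

For $i\ne i^*$, put $z_i=(\mu_i,\tau_i,D_i)\in Z$. By Lemma 1(b), $\phi(z_i)=\rho^*$. The next theorem needs no monotonicity of the index.

**Theorem 2.** *Consider a strongly consistent policy with a calibrated index. Fix an instance and $i\ne i^*$. If the profile value $f(z_i)$ exists and differs from $\phi(z_i)$, then*

$$\liminf_{T\to\infty}\frac{\mathbb E[N_i(T)]}{\ln T}>\frac1{D_i}.\tag{8}$$

*Proof.* See Appendix D. □

### 5.3 Regret Bounds

**Theorem 3.** *Consider a strongly consistent policy with a decomposable index. For Lebesgue-almost every instance $\nu$, inequality (8) holds for all $i\ne i^*$, and*

$$\liminf_{B\to\infty}\frac{R(B)}{\ln B}>\Gamma(\nu).$$

*Proof.* Cover the open set in Definition 2 by countably many open sets on each of which the profile $f$ is a superposition or is $\infty$. In the latter case $f\ne\phi$ everywhere on the set.

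In the former case, $h=f-\phi$ has a nonzero Taylor series at every point, by Theorem 1. Hence each zero of $h$ lies in

$$\{\partial^{\mathbf m}h=0,\ \nabla\partial^{\mathbf m}h\ne0\}$$

for some multi-index $\mathbf m$. These sets are countably many smooth surfaces. Thus, outside a null subset of $Z$, the profile exists and differs from $\phi$.

On each open set of instances with a fixed optimal action, the map $\nu\mapsto z_i$ is a submersion, because $\partial D_i/\partial\mu^*>0$ by Lemma 1(b). Preimages of null sets are therefore null. So Theorem 2 applies to every $i\ne i^*$ at almost every instance, and (1) gives the regret bound. □

**Corollary 1.** *No policy with a decomposable index is asymptotically optimal.*

We now turn to KL-Probe.

**Lemma 3.** *Fix an instance and numbers $0<D_i'<D_i$ for $i\ne i^*$. Under KL-Probe, there is an integrable random variable $W$ such that, almost surely, for all $T\ge1$ and $i\ne i^*$,*

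$$N_i(T)\le\frac{\ln T}{D_i'}+W.$$

*Proof.* See Appendix E. □

**Theorem 4.** *KL-Probe is asymptotically optimal for independent Bernoulli rewards and costs.*

*Proof.* The total cost up to any round $t\le T(B)$ is at most $B+1$. Each round has conditional mean cost at least $\tau_{\min}=\min_i\tau_i$. Optional stopping therefore gives $\mathbb E[T(B)]\le(B+1)/\tau_{\min}$. Lemma 3 and Jensen's inequality yield

$$\mathbb E[N_i(T(B))]\le\frac{\ln((B+1)/\tau_{\min})}{D_i'}+\mathbb E[W].$$

Letting $B\to\infty$ and then $D_i'\uparrow D_i$ gives $\limsup_BR(B)/\ln B\le\Gamma(\nu)$. Lemma 3 also implies strong consistency, so Fact 1 and (1) give the matching lower bound. □

### 5.4 Comparison with Other Policies

The following indices are decomposable. Here $\kappa>0$ is the cost parameter of UCB-BV1, and $U^+,U^-$ are the classical upper and lower KL confidence bounds.

| Index | Profile |
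|---|---|
| UCB-BV1 [2] | $x/y+(1+1/\kappa)\sqrt\delta\,/\max\{\kappa-\sqrt\delta,0\}$ |
| EF-KUBE [1] | $(x+\sqrt{\delta/2})/y$ |
| Quotient of KL bounds | $U^+(x,\delta)/U^-(y,\delta)$ |

Theorem 3 applies to each of them that is strongly consistent. It applies equally to any refinement that remains decomposable, for instance one that adds a fixed number of Newton steps for (4).

Theorem 3 does not cover randomized indices such as BTS [10], indices that use $B$, or indices that use statistics of other actions. KL-Probe escapes it because (6) keeps oscillating with $t$ and has no profile at points of $Z$.

**Remark 1.** Smoothness cannot be weakened to continuity in Theorem 1. By Kolmogorov's theorem [17], every continuous function on a compact box in $\mathbb R^3$ has the form

$$\sum_{k=1}^7G_k\big(g_{k1}(x)+g_{k2}(y)+g_{k3}(\delta)\big)$$

with continuous functions of one variable. Approximating these by polynomials gives superpositions of a fixed length that are arbitrarily close to $\phi$ on the box. So the length alone gives no positive lower bound on the approximation error there.

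**Remark 2.** The obstruction depends on the distributions. Replace $d$ by the Poisson divergence and minimize over all $\tau>0$ in (2). The minimum is

$$(x+y)\,d\Big(\frac{x}{x+y},\frac r{1+r}\Big).$$

The corresponding index is $q/(1-q)$ with $q=U^+\big(x/(x+y),\,\delta/(x+y)\big)$, which is a superposition. In the Bernoulli case, the additional term $\ln(1-\lambda^2)$ in (4) prevents such a reduction.

## 6. Conclusion and Future Work

The KL-UCB-SC index cannot be assembled from finitely many smooth functions of two variables. As a result, every strongly consistent policy with a decomposable index misses the optimal regret coefficient on almost every Bernoulli instance. A closed-form index does attain that coefficient if it may test different candidate ratios in different rounds.

We have not quantified the excess in Theorem 3, nor tested KL-Probe at finite budgets. It also remains open whether Theorem 1 holds for superpositions of $C^1$ functions.

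## Appendix A: Standard Facts

All fields have characteristic zero. A derivation therefore extends uniquely to an algebraic extension, and any element algebraic over its kernel lies in its kernel.

**Fact 2.** *Let $\partial$ be a derivation of $E$ with kernel $\mathcal C$, and let $F\subset E$ be a subfield with $\partial F\subset F$. A subset of $F$ that is algebraically independent over $F\cap\mathcal C$ is algebraically independent over $\mathcal C$.*

*Proof.* Take a shortest $F$-linear relation among given elements of $\mathcal C$, scaled so that one coefficient is $1$. Applying $\partial$ gives a shorter relation, so all coefficients lie in $\mathcal C$. Thus $F$ and $\mathcal C$ are linearly disjoint over $F\cap\mathcal C$. Apply this to the monomials in the subset. □

**Fact 3.** *Let $E$ be algebraically closed and of transcendence degree one over $F'$. Let $\vartheta$ be a derivation of $E$ that vanishes on $F'$. If $v\ne0$ and $\vartheta v/v=\vartheta w$ for some $w\in E$, then $\vartheta v=0$.*

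*Proof.* Otherwise $v$ is transcendental over $F'$, and $E$ is algebraic over $F'(v)$. The derivation $\vartheta/\vartheta v$ is the unique extension of $\mathrm d/\mathrm dv$, so it commutes with the automorphisms of $E$ over $F'(v)$. The average of the conjugates of $w$ is then a rational function of $v$ with derivative $1/v$. This is impossible, because the derivative of a rational function has no simple pole. □

**Fact 4.** *We have $d(p,q)\ge2(p-q)^2$ (Pinsker's inequality). The mean of $n$ independent Bernoulli variables with parameter $q$ equals $p$ with probability at most $e^{-nd(p,q)}$.*

## Appendix B: Proof of Lemma 1

(a) In the interior of its domain, the convex objective in (2) has derivative

$$\frac1\tau\Big(\frac{r\tau-x}{1-r\tau}+\frac{\tau-y}{1-\tau}\Big)=-\frac{P(\tau)}{\tau(1-r\tau)(1-\tau)},\qquad P(\tau)=2r\tau^2-b\tau+x+y.\tag{A·1}$$

We have $P(0)\ge0$. If $r\le1$, then $P(1)=(r-1)(1-y)\le0$. If $r\ge1$, then $P(1/r)=(1-x)(1/r-1)\le0$. So the smaller root of $P$ lies in the domain. The objective decreases before this root and increases after it.

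(b) For $0\le\lambda<y$, put

$$\mu_\lambda=\frac{x+\lambda}{1+\lambda},\qquad\tau_\lambda=\frac{y-\lambda}{1-\lambda},\qquad r(\lambda)=\frac{\mu_\lambda}{\tau_\lambda}.$$

The function $r(\lambda)$ has positive derivative and ranges over $[x/y,\infty)$. Also

$$\frac{\mu_\lambda-x}{1-\mu_\lambda}=\lambda=\frac{y-\tau_\lambda}{1-\tau_\lambda}.$$

By (A·1), $\tau_\lambda$ is the minimizer in (2) for $r=r(\lambda)$. Substitution gives

$$D(x,y,r(\lambda))=G(\lambda,x,y):=\ln(1-\lambda^2)-x\ln(1+\lambda/x)-y\ln(1-\lambda/y).$$

The function $G$ vanishes at $\lambda=0$ and tends to $\infty$ as $\lambda\uparrow y$. For $0<\lambda<y$,

$$G_\lambda=\lambda\Big(\frac1{x+\lambda}-\frac1{1+\lambda}+\frac1{y-\lambda}-\frac1{1-\lambda}\Big)>0.$$

So (4) has a unique solution. It is analytic by the implicit function theorem, with $\partial_\delta\lambda=1/G_\lambda$. Since $\phi=\max\{r:D(x,y,r)\le\delta\}$, we obtain $\phi=r(\lambda)$ and the remaining assertions.

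(c) Differentiate $G(\lambda,x,y)=\delta$, using $G_x=-L_1+\lambda/(x+\lambda)$ and $G_y=-L_2-\lambda/(y-\lambda)$. □

## Appendix C: Proof of Lemma 2

We construct automorphisms that move every nonconstant element of $E$. We then show that they all fix $x^2$, $y^2$ and $\lambda^2$.

*Step 1: the automorphisms.* Let $\Theta$ be a transcendence basis of $F$ over $F\cap\mathcal C$. By Fact 2 and the assumption on $E$, it is also a transcendence basis of $E$ over $\mathcal C$.

For $\theta\in\Theta$ and $m\in\mathbb Z$, consider the automorphism of $\mathcal C(\Theta)$ that sends $\theta$ to $\theta+m$ and fixes $\mathcal C$ and $\Theta\setminus\{\theta\}$. Extend it to an automorphism $\sigma_{\theta,m}$ of $E$. The extension maps $F$ onto itself, because $F$ is the algebraic closure of $(F\cap\mathcal C)(\Theta)$. It need not commute with $\partial$.

We claim that an element $a\in E$ fixed by all $\sigma_{\theta,m}$ belongs to $\mathcal C$. Choose a minimal finite set $\Theta_0\subset\Theta$ such that $a$ is algebraic over $\mathcal C(\Theta_0)$. Suppose that $\theta\in\Theta_0$, and put $\Theta_1=\Theta_0\setminus\{\theta\}$. Take a nonzero polynomial $P$ over $\mathcal C$ with $P(a,\theta,\Theta_1)=0$.

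Applying $\sigma_{\theta,m}$ gives $P(a,\theta+m,\Theta_1)=0$ for all $m$. Hence every coefficient of $P$, viewed as a polynomial in its second argument, vanishes at $(a,\Theta_1)$. One of these coefficients is a nonzero polynomial. As $\Theta_1$ is algebraically independent, $a$ is algebraic over $\mathcal C(\Theta_1)$, contrary to minimality. So $\Theta_0$ is empty and $a\in\mathcal C$.

*Step 2: each $\sigma=\sigma_{\theta,m}$ satisfies $\sigma u_k/u_k\in F$.* Choose a transcendence basis $S\subset\mathcal C$ of $E$ over $F$. For $c\in S$, let $\vartheta_c$ be the derivation of $E$ that vanishes on $F\cup(S\setminus\{c\})$ and sends $c$ to $1$. The common kernel of these derivations is $F$, since $F$ is algebraically closed.

Both $\vartheta_c\partial-\partial\vartheta_c$ and $\sigma^{-1}\vartheta_c\sigma-\vartheta_c$ are derivations of $E$. Both vanish on $F$ and on $S$, so both are zero. Thus $\vartheta_c$ commutes with $\partial$ and with $\sigma$.

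Each $u_k$ is nonzero because $\lambda\notin F$. Put $\xi=\vartheta_cu_k/u_k-\vartheta_cL_k$. Then

$$\partial\xi=\vartheta_c\Big(\frac{\partial u_k}{u_k}-\partial L_k\Big)=0.$$

So $\xi\in\mathcal C$, and therefore $\sigma\xi=\xi$. With $v=\sigma u_k/u_k$, this identity reads

$$\frac{\vartheta_cv}{v}=\vartheta_c(\sigma L_k-L_k).$$

Fact 3 with $F'=F(S\setminus\{c\})$ gives $\vartheta_cv=0$. This holds for every $c\in S$, so $v\in F$.

*Step 3: conclusion.* By Step 2, there are nonzero $a_0,a_1,a_2\in F$ such that

$$1-(\sigma\lambda)^2=a_0(1-\lambda^2),\qquad\sigma\lambda+\sigma x=a_1(\lambda+x),\qquad\sigma\lambda-\sigma y=a_2(\lambda-y).$$

The second equation gives $\sigma\lambda=a_1\lambda+e$, where $e=a_1x-\sigma x\in F$. Substitute this in the first equation. Since $\lambda$ is transcendental over $F$, we may compare coefficients. This gives $e=0$ and $a_1^2=a_0=1$.

The third equation then gives $a_2=a_1$ and $\sigma y=a_1y$. Hence

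$$(\sigma\lambda,\sigma x,\sigma y)=\pm(\lambda,x,y).$$

By Step 1, $\lambda^2,x^2,y^2\in\mathcal C$. Therefore $\partial\lambda=\partial x=\partial y=0$. □

## Appendix D: Proof of Theorem 2

Choose a real number $\rho'$ strictly between $f(z_i)$ and $\rho^*$. By Definition 2, there is $\eta\in(0,1/10)$ with the following property. For all large $t$, the index $V_i(t)$ lies strictly on the same side of $\rho'$ as $f(z_i)$ whenever both empirical means of action $i$ are within $\eta$ of their expectations and

$$\big|\ln t/N_i(t)-D_i\big|\le5\eta D_i.\tag{A·2}$$

Put $n_T=\ln T/D_i$, $T_0=\lceil T/2\rceil$ and $T_1=\lceil T^{1+2\eta}\rceil$. The following events have probability tending to one.

1. $N_i(T_0)\ge(1-\eta)n_T$ and $N_i(T_1)>(1+\eta)n_T$. This follows from Fact 1.
2. $\sum_{j\ne i^*}N_j(T)\le T/8$. This follows from strong consistency and Markov's inequality. For large $T$, it implies that $N_{i^*}(T_0)\ge T/4$ and that $i^*$ is chosen in some round in $[T_0,T)$.
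3. Both empirical means of $i$ are within $\eta$ of their expectations at all sample sizes $n\ge(1-\eta)n_T$. Those of $i^*$ are within $T^{-1/4}$ at all sample sizes $n\ge T/4$. This follows from Hoeffding's inequality and a union bound.

Work on the intersection of these events, with $T$ large. Throughout $[T_0,T_1]$ we have $\ln t/N_{i^*}(t)\le4\ln T_1/T$, which tends to zero. By calibration, $V_{i^*}(t)$ lies strictly on the same side of $\rho'$ as $\rho^*$ on this whole interval. Moreover, (A·2) holds at every $t\in[T_0,T_1]$ with $N_i(t)\le(1+\eta)n_T$.

Suppose that $N_i(T)\le(1+\eta)n_T$.

If $f(z_i)>\rho^*$, then $V_i(t)>V_{i^*}(t)$ throughout $[T_0,T)$. So $i^*$ is never chosen in this interval, which contradicts event 2.

If $f(z_i)<\rho^*$, induction on $t\in[T,T_1)$ shows that $N_i(t)=N_i(T)$ and $V_i(t)<V_{i^*}(t)$. So $N_i(T_1)=N_i(T)$, which contradicts event 1.

Thus $\Pr\{N_i(T)>(1+\eta)n_T\}\to1$, and (8) follows. □

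## Appendix E: Proof of Lemma 3

Write $\Psi_z(\mu,\tau)=d(x,\mu)+d(y,\tau)$ for $z=(x,y)\in[0,1]^2$. Suppose that $x<ry$ and that $w=(\mu,\tau)\in[0,1]^2$ satisfies $\mu\ge r\tau$. The segment from $z$ to $w$ meets the line $\mu=r\tau$ at a point $p=z+a(w-z)$ with $0<a\le1$. Since $\Psi_z$ is convex and vanishes at $z$,

$$D(x,y,r)\le a\,\Psi_z(w).\tag{A·3}$$

In particular, $D(x,y,r)$ is nondecreasing in $r$ for $r>x/y$.

Choose $r_-,r_+$ with $\max_{i\ne i^*}\rho_i<r_-<r_+<\rho^*$ and $D(\mu_i,\tau_i,r_-)>D_i'$ for all $i\ne i^*$. Put $\hat\rho_{j,n}=\hat\mu_{j,n}/\hat\tau_{j,n}$.

*Step 1: integrable random variables.* For $i\ne i^*$, let $M_i$ be the last $n$ at which

$$\hat\rho_{i,n}\ge r_-\qquad\text{or}\qquad D(\hat\mu_{i,n},\hat\tau_{i,n},r_-)<D_i'.$$

Let $M_{i^*}$ be the last $n$ at which $\hat\rho_{i^*,n}<r_-$. A variable is $0$ if there is no such $n$. By Hoeffding's inequality and the continuity of $D$ at interior points, all $M_j$ are integrable. Define also

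$$Y=\sup_{n\ge1}\ nD(\hat\mu_{i^*,n},\hat\tau_{i^*,n},r_+)\,\mathbb I\{\hat\rho_{i^*,n}<r_+\}.$$

Let $\epsilon>0$ be the distance from $w=(\mu^*,\tau^*)$ to the line $\mu=r_+\tau$. If $x<r_+y$, then (A·3) and Pinsker's inequality give

$$\Psi_z(w)-D(x,y,r_+)\ge2(1-a)|w-z|^2=2|w-p|\,|w-z|\ge2\epsilon^2.$$

By Fact 4 and independence, the pair of empirical means of $i^*$ after $n$ samples equals $z$ with probability at most $e^{-n\Psi_z(w)}$. There are $(n+1)^2$ possible pairs, so

$$\mathbb E[e^Y]\le1+\sum_{n\ge1}(n+1)^2e^{-2\epsilon^2n}<\infty.$$

This exponential-moment device is that of [1, Lemma 1].

*Step 2: high rounds.* Call a round in which $i\ne i^*$ is chosen *high* if $V_i(t)\ge r_-$, and *low* otherwise. In a high round with $N_i(t)>M_i$, the empirical ratio is below $r_-$. So $r_t\ge r_-$ and the test in (6) succeeds. Monotonicity of $D$ gives $N_i(t)D_i'\le\ln t$. Hence action $i$ has at most

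$$H_i(T)=1+M_i+\ln T/D_i'$$

high rounds among the first $T$ rounds.

*Step 3: low rounds.* Since $\pi$ is irrational, rotation by $1$ modulo $\pi$ has dense orbits. By compactness, there is an integer $\ell$ such that any $\ell$ consecutive rounds contain one with $r_t\in[r_-,r_+]$.

In such a round, if $t\ge e^Y$, then $V_{i^*}(t)\ge r_t\ge r_-$. Indeed, either the empirical ratio of $i^*$ is at least $r_t$, or monotonicity gives $nD(\hat\mu_{i^*,n},\hat\tau_{i^*,n},r_t)\le Y\le\ln t$ for $n=N_{i^*}(t)$. So this round is either high or a choice of $i^*$.

Now let $t_1$ be a low round. Then $V_{i^*}(t_1)<r_-$, so $N_{i^*}(t_1)\le M_{i^*}$. Counting the rounds in $[e^Y,t_1)$ with $r_t\in[r_-,r_+]$ gives

$$\frac{t_1-e^Y-1}{\ell}-1\le M_{i^*}+\sum_{i\ne i^*}H_i(t_1).$$

Any fixed multiple of $\ln t_1$ is at most $t_1/2$ plus a constant. It follows that $t_1\le A(e^Y+\sum_jM_j)$ for a deterministic constant $A$. The same quantity bounds the total number of low rounds.

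Adding the high rounds proves the lemma with $W=(A+1)(e^Y+\sum_jM_j)$. □
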